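# Limit Laws for Smoothed and Unsmoothed Least Median of Squares with Predictable Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the least median of squares (LMS) estimator and its smoothed versions for every vanishing bandwidth. The errors are i.i.d. with a symmetric unimodal density that has negative slope at its upper quartile. The regressors are predictable and obey a leverage bound, and either the size of the parameter set or the concentration of the regressors near hyperplanes is restricted. These conditions give a rate of convergence. Under a further condition on feedback, which holds for exogenous, stationary ergodic and integrated linear regressors, we find all the limit laws at that rate. Under the same conditions, the normal limit stated by Zinde-Walsh (2002) holds if and only if a Lindeberg condition is met at the cube of the bandwidth. For a random walk with finite variance, LMS converges at rate $n^{5/6}$ to a scale mixture of Chernoff laws.

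## 1 Introduction

A few grossly wrong observations can determine a least squares fit, and time series often contain such observations. The LMS estimator of Rousseeuw (1984) selects the narrowest band that covers half of the sample, and its breakdown point is close to one half. Its criterion is neither smooth nor convex, which makes its distribution hard to derive under dependence.

Kim and Pollard (1990) obtained the cube root limit of LMS for i.i.d. data. Davies (1990) obtained a limit theorem for designs without feedback from the errors. The general cube root theory of Seo and Otsu (2018) allows dependence, but requires strict stationarity and exponentially decaying $\beta$-mixing coefficients. None of these covers an autoregression with a unit root.

Zinde-Walsh (2002) smoothed the criterion with a kernel $\psi$ and bandwidth $b_n=n^{-\alpha}$, $0<\alpha<1/2$. She used the design conditions of Pollard (1991): the vectors $z_i=V_n^{-1}X_i'$ are predictable, $\max|z_i|\to_p0$ and $\sum z_iz_i'\to_pI_k$. Her main result, Theorem 2, states that

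$$b_n^{1/2}V_n(\hat\beta-\beta_0)\Rightarrow N(0,\sigma^2I_k),\qquad \sigma^2=\frac{f(a_0)\int\psi^2}{2f'(a_0)^2},\tag{1}$$

where $f$ is the error density, $a_0$ is its upper quartile and $\int\psi=1$. The result is phrased for a solution of the first order conditions, which is subsequently identified with the minimizer. For the minimizer these conditions are insufficient: we show that (1) fails for $\alpha\ge1/3$ even in the location model.

We replace (1) by a limit theory for all bandwidths $b_n\to0$, including $b_n=0$. Under Assumptions 1–4 below, Theorem 1 gives a rate. Under an additional condition on feedback, called coarseness, it identifies every limit law at that rate. No stationarity or mixing is assumed, and the normalized design may converge only in distribution.

Under the same conditions, Theorem 2 shows that the self-normalized form of (1) is equivalent to a Lindeberg condition. Necessity rests on a sharp inequality for the maximizer of a Gaussian field minus a paraboloid. Theorems 3 and 4 specialize the results to time series. One consequence is standard inference in a first order autoregression or predictive regression with finite variance regressors, uniformly over roots in $[0,1]$.

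Several ingredients have precedents.

- The reduction of LMS to a counting problem follows Kim and Pollard (1990).
- Chaining with martingale inequalities was used for autoregressions by Koul and Ossiander (1994).
- Jun, Pinkse and Wan (2015) found a transition from Chernoff-type to normal limits for Laplace-type estimators.
- Knight (1989) obtained mixed normal limits for M-estimators in infinite variance random walks. Wang (2014) proved a martingale limit theorem with a conditional variance that converges in distribution. Our argument combines an enlarged filtration with the product device of McLeish (1974).
- Magdalinos and Petrova (2025) obtain inference that is uniform in the autoregressive root by instrumental variables.

Section 2 defines the estimators and states the general results. Section 3 treats time series designs, and Section 4 concludes. Appendix A collects properties of the criterion, Appendix B proves the theorems, and Appendix C proves the Gaussian inequality.

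## 2 The estimators that minimize a smoothed criterion

The model is

$$y_i=X_i\beta_0+u_i,\qquad i=1,\dots,n,$$

where $X_i$ is a row vector of fixed dimension $k$. Triangular arrays are allowed, and $\beta_0$ may depend on $n$.

**Assumption 1.** *There is a filtration $\mathcal F_0\subset\dots\subset\mathcal F_n$ such that $u_i$ is $\mathcal F_i$-measurable, is independent of $\mathcal F_{i-1}$ and has a fixed density $f$. The density is bounded, symmetric, nonincreasing on $[0,\infty)$ and continuously differentiable near its upper quartile $a_0$, with $\gamma=-f'(a_0)>0$.*

**Assumption 2.** *The kernel $\psi$ is a bounded symmetric probability density that vanishes outside $[-1,1]$, and $0\le b_n\to0$.*

Write $f_0=f(a_0)$ and $R_\psi=\int\psi^2$. Let $W,W'$ be independent with density $\psi$. For constants $h_n=n/2+O(1)$ put

$$K_a(t)=\Pr(|t-b_nW|\le a),\qquad N_n(\beta,a)=\sum_i K_a(y_i-X_i\beta),$$

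$$a(\beta)=\inf\{a\ge0:N_n(\beta,a)\ge h_n\}.$$

The estimator $\hat\beta$ is any measurable point of a parameter set $B_n$ with

$$\hat a:=a(\hat\beta)\le\inf_{B_n}a(\beta)+1/n.$$

For $b_n=0$ this is LMS. For $b_n>0$ and $h_n=n/2$ it is Zinde-Walsh's smoothed estimator, because her function $F_n$ equals $b_n(n-2N_n)$.

All bandwidths share the normalization

$$r_n=\max(b_n,n^{-1/3}),\qquad \theta=r_n^{1/2}V_n'(\beta-\beta_0).$$

We write $\hat\theta_n$ and $\Theta_n$ for the images of $\hat\beta$ and $B_n$ under this map.

**Assumption 3.** *The matrices $V_n$ are nonsingular and $z_i=V_n^{-1}X_i'$ is $\mathcal F_{i-1}$-measurable. With $\bar z_i=z_i1\{|z_i|^2\le r_n\}$ and $S_n=\sum\bar z_i\bar z_i'$:*

*(a) $S_n=O_p(1)$ and $S_n^{-1}=O_p(1)$;*

*(b) for some constants $1\le\ell_n\to\infty$,*
$$\sum_i\min(|z_i|^2,r_n)\,1\{|z_i|^2>r_n/\ell_n\}\to_p0.$$

Part (b) holds if $\max|z_i|^2=o_p(r_n)$. It also permits $o_p(1/r_n)$ points of arbitrary leverage.

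**Assumption 4.** *Every fixed ball lies in $\Theta_n$ with probability tending to one. For some constants $T_n\to\infty$ with $\log T_n=o(\ell_n)$, either*

*(a) $\Pr(\sup_{\theta\in\Theta_n}|\theta|\le T_n)\to1$, or*

*(b) $\lim_{\eta\downarrow0}\limsup_n\Pr\big(\sup_{|e|=1}n^{-1}\#\{i:|z_i'e|\le1/T_n\}>\tfrac12-\eta\big)=0$.*

In Section 3 we take $\ell_n=\sqrt n$, so (a) allows parameter sets that grow faster than any power of $n$. Under (b) one may take $B_n=\mathbb R^k$.

The design enters the limit through $S_n$ and the function

$$D_n(\theta)=r_n^2\sum_i v_{b_n}(r_n^{-1/2}\bar z_i'\theta),\qquad v_b(t)=E\big(|t|-b|W-W'|\big)_+ .$$

We regard $D_n$ as an element of $C(\mathbb R^k)$ with locally uniform convergence. A centred Gaussian field $G$ has *variogram* $D$ if $G(0)=0$ and $E[G(\theta_1)-G(\theta_2)]^2=D(\theta_1-\theta_2)$.

The noise in the criterion comes from the exact positions of the errors near $\pm a_0$. The following definition describes quantities that hardly depend on those positions.

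**Definition.** A *record* is an array of random vectors $\pi_1,\dots,\pi_n$ with three properties:

- $\pi_i$ is $\mathcal F_i$-measurable;
- $(u_i,\pi_i)$ is independent of $\mathcal F_{i-1}$ and has a law free of $i$ and $n$;
- $\pi_i$ lies in a fixed finite set whenever $|u_i|\le a_0+1$.

A sequence $\Gamma_n$ in a separable metric space is *coarse* if for each $\varepsilon>0$ there are a record and variables $\Gamma_n^*$, measurable for $\mathcal G_n=\mathcal F_0\vee\sigma(\pi_1,\dots,\pi_n)$, such that $\limsup_n\Pr(d(\Gamma_n,\Gamma_n^*)>\varepsilon)\le\varepsilon$.

A sequence with a constant limit in probability is coarse. So is any function of strictly exogenous regressors, since these can be included in $\mathcal F_0$. Coarseness is preserved by $o_p(1)$ perturbations and, for tight sequences, by continuous maps. Theorem 4 gives examples with feedback.

**Theorem 1.** *Let Assumptions 1–4 hold.*

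*(a) The sequence $(S_n,D_n)$ is tight, and $r_n^{1/2}V_n'(\hat\beta-\beta_0)=O_p(1)$.*

*(b) Suppose that $(S_n,D_n)$ is coarse and converges in distribution to $(S,D)$ along a subsequence. Then along that subsequence $(S_n,D_n,\hat\theta_n)\Rightarrow(S,D,\theta^*)$, where*

$$\theta^*=\arg\max_\theta\big\{\sqrt{2f_0}\,G(\theta)-\gamma\,\theta'S\theta\big\}.\tag{2}$$

*Conditionally on $(S,D)$, the field $G$ is continuous and Gaussian with variogram $D$. The maximizer is almost surely unique.*

The proof is in Appendix B.

We now determine when (1) holds. For $b_n>0$ define

$$\tau_n=\sigma^{-1}b_n^{1/2}S_n^{1/2}V_n'(\hat\beta-\beta_0),$$

and consider the condition

$$\sum_i|\bar z_i|^2\,1\{|\bar z_i|^2>\varepsilon b_n^3\}\to_p0\quad\text{for every }\varepsilon>0.\tag{L}$$

**Theorem 2.** *Let Assumptions 1–4 hold with $b_n>0$.*

*(a) If $S_n$ is coarse and (L) holds, then $\tau_n\Rightarrow N(0,I_k)$ and $\tau_n$ is asymptotically independent of $S_n$.*

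*(b) If $(S_n,D_n)$ is coarse and (L) fails, then $\tau_n\Rightarrow\tau$ along some subsequence, where $E|\tau|^2<k$.*

*Hence, when $(S_n,D_n)$ is coarse, $\tau_n\Rightarrow N(0,I_k)$ if and only if (L) holds.*

The proof is in Appendix B and uses Appendix C.

Under Zinde-Walsh's condition $\sum z_iz_i'\to_pI_k$, the version of (L) with $z_i$ in place of $\bar z_i$ implies both Assumption 3 and the coarseness of $S_n$. Part (a) then gives (1) with no further condition on feedback beyond Assumption 4.

The proofs of Theorems 1–3 allow $o_p(1/r_n)$ observations to be replaced by arbitrary values before $\hat\beta$ is computed. The assumptions and normalizations then refer to the original sample.

## 3 Asymptotics for time series designs and for the LMS estimator

Let $\mu_n$ be the empirical distribution of $\sqrt n z_1,\dots,\sqrt n z_n$. We view it in the space $\mathcal P_2$ of laws with a finite second moment, with the quadratic Wasserstein metric.

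**Theorem 3.** *Let Assumptions 1, 2 and 4 hold, the last with $\ell_n=\sqrt n$. Suppose that $z_i$ is $\mathcal F_{i-1}$-measurable, that $(\sum z_iz_i')^{-1}=O_p(1)$, and that $\mu_n$ is tight and coarse. Then Assumption 3 holds, and:*

*(a) For $b_n>0$, $\tau_n\Rightarrow N(0,I_k)$ if and only if $nb_n^3\to\infty$.*

*(b) If $n^{1/3}b_n\to c\in[0,\infty)$ and $\mu_n\Rightarrow\mu$, then $n^{-1/6}V_n'(\hat\beta-\beta_0)$ converges in distribution to (2) with*
$$S=\int xx'\,\mu(dx),\qquad D(\theta)=\int v_c(x'\theta)\,\mu(dx).$$

*In particular, for LMS $D(\theta)=\int|x'\theta|\,\mu(dx)$.*

**Theorem 4.** *Under Assumption 1, $\mu_n$ is tight and coarse in each of the following cases.*

*(i) The sequence $X_i$ is stationary and ergodic, $E|X_1|^2<\infty$, and $V_n=\sqrt nI_k$.*

*(ii) The pairs $(u_j,e_j)$, $j\in\mathbb Z$, are i.i.d. with a fixed law and generate the filtration, $Ee_j=0$, $Ee_je_j'=I$, and*
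$$\sqrt nz_i=m_{ni}+\sum_{j<i}C_{nij}e_j,\qquad \sup_{n,i}nE|z_i|^2<\infty,$$
*with nonrandom $m_{ni}$ and $C_{nij}$.*

*(iii) $X_i=u_1+\dots+u_{i-1}$ and $V_n=\sqrt nc_n$, where $c_n^{-1}\sum_{i\le n}u_i$ has a nondegenerate stable limit of index less than two.*

*Moreover, suppose that $\mu_n$ is tight and that each of its limits almost surely gives mass less than $1/2$ to every hyperplane through the origin. Then Assumption 4 holds with $B_n=\mathbb R^k$, $T_n=n$ and $\ell_n=\sqrt n$.*

Both theorems are proved in Appendix B.

Case (ii) includes polynomial trends and stationary, nearly integrated, integrated and fractionally integrated regressors. The dependence between $e_j$ and $u_j$ is unrestricted.

To estimate $\sigma^2$, let $\hat f$ be a kernel density estimate from the residuals. Use bandwidth $n^{-1/10}$ and a compactly supported, twice continuously differentiable density as kernel. Put $\hat\sigma^2=R_\psi\hat f(\hat a)/(2\hat f'(\hat a)^2)$.

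**Corollary.** *Let Assumptions 1 and 2 hold.*

*(a) Let $y_i=y_{i-1}+u_i$, $y_0=0$ and $Eu_i^2=\varsigma^2<\infty$. The LMS estimator over $\mathbb R$ in the regression of $y_i$ on $y_{i-1}$ satisfies*

$$n^{5/6}(\hat\beta-1)\Rightarrow\left(\frac{2f_0\int_0^1|\mathbb B|}{\gamma^2\varsigma^3\big(\int_0^1\mathbb B^2\big)^2}\right)^{1/3}\arg\max_t\{\mathbb W(t)-t^2\},$$

*where $\mathbb B$ and $\mathbb W$ are independent standard Brownian motions and $\mathbb W$ is two-sided.*

*(b) Let $X_i=(1,x_{i-1})$, $x_i=\rho_nx_{i-1}+e_i$ and $x_0=0$. Let $(u_i,e_i)$ be i.i.d. with a fixed law, $Ee_i=0$ and $0<Ee_i^2<\infty$. Let $B_n$ be a fixed compact set, with $\beta_0$ in a fixed compact subset of its interior. If $nb_n^3\to\infty$, then for every sequence $\rho_n\in[0,1]$*

$$\hat\sigma^{-2}b_n\sum_i\big(X_i(\hat\beta-\beta_0)\big)^2\Rightarrow\chi^2_2,$$

*and the corresponding $t$-ratio for the slope converges to $N(0,1)$.*

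The proof is in Appendix B.

Neither limit contains a Dickey–Fuller term. Two examples show that Assumptions 3(b) and 4 cannot simply be omitted.

**Example 1 (leverage).** Let $b_n=0$, or $b_n=n^{-\alpha}$ with $0<\alpha<1/3$. Choose an integer $p$ with $n^{1/p}r_n\to0$. Put $X_i=i$ when $i$ is a perfect $p$th power and $X_i=1$ otherwise. Pollard's conditions hold with $V_n^2=\sum X_i^2\asymp n^{2+1/p}$.

The sample is a location sample with $o(1/r_n)$ observations replaced. By Theorem 3, $(nr_n)^{1/2}(\hat\beta-\beta_0)$ has a nondegenerate Chernoff or normal limit. Therefore $r_n^{1/2}V_n(\hat\beta-\beta_0)$ is not tight. So Pollard's conditions imply neither (1) nor the LMS rate in Theorem 4 of Zinde-Walsh (2002).

**Example 2 (feedback).** Let $k=2$ and $m=\lceil h_n\rceil$. Choose $L=L_n\to\infty$ with $\max|u_j|/L\to_p0$, and put $c_i=\sum_{j\le i}L^{-j}u_j$. For $i\le m$ let $X_i=L^{i-n-1}(1,-c_{i-1})$. Let the other $X_i$ alternate between $(1,0)$ and $(0,1)$. Assumption 3 holds with $V_n=\sqrt nI_2$.

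At $\beta=\beta_0+L^{n+1}(c_m,1)'$ the first $m$ residuals are at most $2\max|u_j|/L$ in absolute value. Hence $\inf_{\mathbb R^2}a(\beta)\to_p0$. But $a(\beta)\to_pa_0$ uniformly over bounded $\theta$. Thus $|\hat\theta_n|\to_p\infty$ when $B_n=\mathbb R^2$.

## 4 Conclusions

Under Assumptions 1–4 and coarseness, the single family (2) describes LMS and all its smoothed versions with vanishing bandwidth. The normal approximation (1), in self-normalized form, is valid exactly under (L). For the designs of Section 3 this means $nb_n^3\to\infty$, whether or not the regressors have a unit root.

We have not proved necessity of (L) for designs that are not coarse. For very unbalanced designs the limit (2) can be degenerate, and Theorem 1 then gives only a bound on the rate. Computation and finite sample accuracy are not addressed.

## Appendix A. Properties of the smoothed criterion

From now on we write $b,r$ for $b_n,r_n$ and take $n$ large. The letters $c,C$ denote positive constants that may change from line to line. Let $u$ have density $f$. Put $m_b(\delta)=\min(\delta,\delta^2/b)$, with $m_0(\delta)=\delta$.

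Directly from the definition of $K_a$,

$$E|K_a(u-t)-K_{a'}(u-t')|\le2\|f\|_\infty(|t-t'|+|a-a'|).\tag{A1}$$

For $b>0$, $K_a(t)$ is Lipschitz in each argument with constant $2\|\psi\|_\infty/b$.

For any $\delta_1,\dots,\delta_n\ge0$,

$$r^2\sum m_b(\delta_i)\le\max(H,H^{1/2}),\qquad\text{where } H=r\sum\delta_i^2.\tag{A2}$$

If $r=b$, this follows from $m_b(\delta)\le\delta^2/b$. If $r=n^{-1/3}$, it follows from $m_b(\delta)\le\delta$ and the Cauchy–Schwarz inequality.

**Lemma A.**

*(i) The function $v_b$ is a variogram and $v_b(t)\le|t|$. For $b>0$, $v_b(t)=t^2\phi(t/b)/b$, where $\phi$ is continuous, $\phi(0)=R_\psi$, and $\sup_{|s|\ge\varepsilon}\phi(s)<R_\psi$ for every $\varepsilon>0$.*

*(ii) $E[K_a(u-t)-K_{a'}(u-t')]^2\le Cm_b(|t-t'|+|a-a'|)$.*

*(iii) As $a\to a_0$ and $b,t,t'\to0$,*
$$E[K_a(u-t)-K_a(u-t')]^2=(2f_0+o(1))\,v_b(t-t').$$

*(iv) Let $q_a(t)=E[K_a(u)-K_a(u-t)]$. Then $q_a(t)/t^2\to\gamma$ as $(a,b,t)\to(a_0,0,0)$. For $(a,b)$ near $(a_0,0)$ and all $t$,*
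$$c\min(t^2,1)\le q_a(t)\le Ct^2.$$

*Proof.* Let $\Psi$ be the distribution function of $bW$. The intervals of length $|t|$ that end at $bW$ and $bW'$ overlap in length $(|t|-b|W-W'|)_+$. Therefore

$$v_b(t)=\int[\Psi(x+t)-\Psi(x)]^2dx.$$

Integrating $\Psi(x+t)-\Psi(x)$ against white noise gives a field with variogram $v_b$. By Plancherel's theorem,

$$\phi(s)=\frac1{2\pi}\int|\hat\psi(\omega)|^2\left(\frac{\sin(\omega s/2)}{\omega s/2}\right)^2d\omega .$$

This function is continuous, is below $R_\psi$ for $s\ne0$, and vanishes at infinity. This proves (i).

Almost surely $K_a(u-t)=\Psi(u-t+a)-\Psi(u-t-a)$. Part (ii) follows from (i) and the boundedness of $f$. In (iii), the increments of the two terms have disjoint supports, which shrink to $-a_0$ and $a_0$. On these supports $f=f_0+o(1)$.

For (iv), let $f_b(x)=Ef(x+bW)$. By symmetry,

$$q_a(t)=\int_0^{|t|}[f_b(a-x)-f_b(a+x)]\,dx.$$

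Since $f_b'(x)\to-\gamma$ as $(x,b)\to(a_0,0)$, we obtain the limit, and also both bounds for $|t|\le t_0$ with some $t_0>0$. At $(a,b)=(a_0,0)$ the integrand is nonnegative, so $q_a(t)$ is bounded away from zero on $|t|\ge t_0$. Moving $(a,b)$ changes $q_a(t)$ by at most $4\|f\|_\infty(|a-a_0|+b)$, uniformly in $t$. Finally, $q_a\le1$. ∎

## Appendix B. Proofs of the theorems

Write $E_{i-1}$ for expectation given $\mathcal F_{i-1}$. Put

$$w_i=r^{-1/2}\bar z_i,\qquad I_n=\{i:|w_i|^2\le1/\ell_n\}.$$

Then $|w_i|\le1$ and $r\sum w_iw_i'=S_n$. Assumption 3(b) gives

$$r\sum_{i\notin I_n}|w_i|^2\to_p0,\qquad r\,\#\{i:z_i\ne\bar z_i\}\to_p0.\tag{B1}$$

Let $a_n$ solve $EK_{a_n}(u)=1/2$, so that $|a_n-a_0|\le b$. Put $a_n(s)=a_n+s(nr)^{-1/2}$ and

$$N(\theta,s)=\sum_i K_{a_n(s)}(u_i-w_i'\theta).$$

Each summand lies in $[0,1]$. Hence, even if $o_p(1/r)$ observations have been replaced,

$$\sup_{\theta\in\mathbb R^k,\,|s|\le1}r\,|N_n(\beta,a_n(s))-N(\theta,s)|\to_p0.\tag{B2}$$

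Let $M(\theta,s)$ be $rN(\theta,s)$ with each summand centred at its conditional mean. Define

$$Q(\theta,s)=r\sum_i q_{a_n(s)}(w_i'\theta),\qquad Z_n(\theta)=M(\theta,0)-M(0,0),$$

$$U(\theta,s)=r[N(\theta,s)-N(0,s)]=M(\theta,s)-M(0,s)-Q(\theta,s).$$

For martingale differences $\xi_i$ with $|\lambda\xi_i|\le1$, the bound $e^x\le1+x+x^2$ on $[-1,1]$ gives

$$E\exp\Big(\lambda\sum\xi_i-\lambda^2\sum E_{i-1}\xi_i^2\Big)\le1.\tag{B3}$$

Let $\|Y\|_*=\inf\{t>0:Ee^{|Y|/t}\le2\}$. We use three standard facts.

- By (B3), a martingale with increments bounded by $A$ and predictable variation bounded by $A^2$ has norm at most $CA$.
- The maximum of $p$ variables has norm at most $C\log(1+p)$ times their largest norm (van der Vaart and Wellner, 1996, Lemma 2.2.2).
- A martingale with predictable variation $o_p(1)$ is $o_p(1)$, by Lenglart's inequality.

Replacing $w_i$ by $w_i1\{r\sum_{j\le i}|w_j|^2\le L\}$ preserves predictability and changes nothing on $\{\operatorname{tr}S_n\le L\}$. For statements in probability we may therefore assume $\operatorname{tr}S_n\le L$. Constants may depend on $L$.

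**Lemma B1.** *Suppose $\operatorname{tr}S_n\le L$. For $j\in\mathbb Z^k$ let $\mathcal C_j=(j+[0,1]^k)\times[-1,1]$. Uniformly in $j$ and $0<\varepsilon\le1$,*

$$\Big\|\sup\big\{|M(\vartheta_1)-M(\vartheta_2)|:\vartheta_1,\vartheta_2\in\mathcal C_j,\ |\vartheta_1-\vartheta_2|_\infty\le\varepsilon\big\}\Big\|_*\le C(\varepsilon^{1/4}+n^{-1/4}).$$

*Proof.* Put $d_i=\sqrt k|w_i|+(nr)^{-1/2}$. Then $d_i\le C$, $r\sum d_i^2\le C$ and $\sum d_i\le Cn^{2/3}$.

*Two points.* Take two points at sup-distance at most $\delta$, where $1/(2n)\le\delta\le1$. By Lemma A(ii) and (A2), the martingale $M(\vartheta_1)-M(\vartheta_2)$ has predictable variation at most $C\delta$. If $r=b$, its increments are at most $C\delta$ by the Lipschitz bound. If $r=n^{-1/3}$, they are at most $2r\le C\delta^{1/3}$. In both cases its norm is at most $C\delta^{1/3}$.

*Grids.* Use grids of mesh $2^{-l}$, $0\le l\le J$, where $n\le2^J<2n$. Level $l$ has at most $C2^{l(k+1)}$ pairs of points at sup-distance $2^{-l}$. The largest increment over these pairs has norm at most $C(l+1)2^{-l/3}\le C2^{-l/4}$.

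*Finest cells.* Take a cell of level $J$ with corner $(\theta_0,s_0)$. Write $a=a_n(s_0)$ and $t_i=w_i'\theta_0$. Throughout the cell, the $i$th summand of $N$ lies between $K_{a-d_i/n}(u_i-t_i)$ and $K_{a+d_i/n}(u_i-t_i)$. Call the difference of these bounds $\Delta_i\in[0,1]$.

By (A1), $\sum E_{i-1}\Delta_i\le Cn^{-1/3}$. The oscillation of $M$ on the cell is at most $r\sum(\Delta_i+E_{i-1}\Delta_i)$. If $r=b$, the Lipschitz bound gives $r\sum\Delta_i\le Cn^{-1/3}$. If $r=n^{-1/3}$, the inequality $E_{i-1}e^{\Delta_i}\le\exp(2E_{i-1}\Delta_i)$ gives $\|r\sum\Delta_i\|_*\le Cn^{-1/3}$. So the largest oscillation over all finest cells has norm at most $Cn^{-1/3}\log n$.

Finally, round $\vartheta_1$ and $\vartheta_2$ down through the grids from level $J$ to level $\min(J,\lfloor\log_2(1/\varepsilon)\rfloor)$, and add the bounds. ∎

**Lemma B2.** *We have $\sup_{|\theta|\le T_n,|s|\le1}U(\theta,s)=O_p(1)$, and*

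$$\lim_{R\to\infty}\limsup_n\Pr\Big(\sup_{R\le|\theta|\le T_n,\ |s|\le1}U(\theta,s)>-1\Big)=0.$$

*Proof.* Assume $\operatorname{tr}S_n\le L$, and let $H(\theta)=r\sum\min((w_i'\theta)^2,1)$. On $\mathcal C_j$ we have $H(j)\le2H(\theta)+2kL$. By Lemma A(iv), there is $c_1>0$ with $Q\ge2c_1H(j)-C$ on $\mathcal C_j$.

Apply Lemma A(ii), the bound $0\le K_a\le1$, and (A2) with $\delta_i=\min(|w_i'j|,1)$. They show that $Z_n(j)$ has predictable variation at most $C(1+H(j))$. For a small fixed $\lambda>0$, (B3) gives

$$E\exp\{\lambda(Z_n(j)-c_1H(j))\}\le C.$$

Combine this with Lemma B1 on $\mathcal C_j$ and $\mathcal C_0$. Uniformly in $j$, $n$ and $x$,

$$\Pr\Big(\sup_{\mathcal C_j}U+c_1H(j)>x\Big)\le Ce^{-x/C}.\tag{B4}$$

Let $A_n$ be the event that $r\sum_{i\in I_n}w_iw_i'\ge L^{-1}I_k$. By (B1) and Assumption 3(a), $\limsup_n\Pr(A_n^c)$ is arbitrarily small for large $L$. For $i\in I_n$ and $|e|=1$,

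$$\min(t^2(w_i'e)^2,1)\ge\min(t^2,\ell_n)(w_i'e)^2.$$

Hence $H(j)\ge\min(|j|^2,\ell_n)/L$ on $A_n$. By (B4), the probability in the lemma is at most

$$\Pr(A_n^c)+C\sum_{|j|\ge R-\sqrt k}e^{-|j|^2/C}+CT_n^ke^{-\ell_n/C}.$$

The last term tends to zero because $\log T_n=o(\ell_n)$. This proves the second assertion. The first follows by applying (B4) to the finitely many remaining boxes. ∎

We next check that $D_n$ is tight. It is a variogram, so $D_n^{1/2}$ is even and subadditive. By Lemma A(i) and (A2),

$$D_n(\theta)\le C\max\{\theta'S_n\theta,(\theta'S_n\theta)^{1/2}\}.$$

The Arzelà–Ascoli theorem gives tightness of $\Gamma_n=(S_n,D_n)$. In any limit $(S,D)$, the matrix $S$ is positive definite and $D$ is a variogram with the corresponding bound.

**Lemma B3.** *If $\Gamma_n$ is coarse and $\Gamma_n\Rightarrow(S,D)$, then $(\Gamma_n,Z_n)\Rightarrow((S,D),\sqrt{2f_0}\,G)$, with locally uniform convergence in the last coordinate.*

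*Proof.* By Lemma B1 it suffices to treat finite-dimensional distributions. Fix finitely many points $\theta_p$ and reals $t_p$, and set

$$\zeta_i=r\,1\{i\in I_n\}\sum_pt_p[K_{a_n}(u_i-w_i'\theta_p)-K_{a_n}(u_i)],$$

$$\Sigma(D)=f_0\sum_{p,q}t_pt_q[D(\theta_p)+D(\theta_q)-D(\theta_p-\theta_q)].$$

By (B1), (A2) and Lemma A, the indices outside $I_n$ contribute $o_p(1)$ to $D_n$ and to the predictable variation of $Z_n$ at any fixed argument. Lemma A(iii) and polarization then give

$$\sum_pt_pZ_n(\theta_p)=\sum_i(\zeta_i-E_{i-1}\zeta_i)+o_p(1),\qquad \sum_iE_{i-1}\zeta_i^2=\Sigma(D_n)+o_p(1).$$

Since $|\zeta_i|\le Cr$, the martingale $\sum(\zeta_i^2-E_{i-1}\zeta_i^2)$ has predictable variation $O_p(r^2)$. Thus $\sum\zeta_i^2=\Sigma(D_n)+o_p(1)$.

*Enlarging the filtration.* Fix a record. Put $\mathcal H_i=\mathcal F_i\vee\mathcal G_n$ and $\bar\zeta_i=E(\zeta_i\mid\mathcal H_{i-1})$. The vector $(\pi_{i+1},\dots,\pi_n)$ is independent of $\mathcal F_i$. Hence $\bar\zeta_i=E(\zeta_i\mid\mathcal F_{i-1},\pi_i)$, which is $\mathcal F_i$-measurable.

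For large $n$, $\zeta_i$ vanishes unless $|u_i|\le a_0+1$. So $\bar\zeta_i$ vanishes unless $\pi_i$ is in the finite set of the record. For a value $x$ in that set with positive probability,

$$\bar\zeta_i=\frac{E_{i-1}(\zeta_i1\{\pi_i=x\})}{\Pr(\pi_i=x)}\quad\text{on }\{\pi_i=x\}.$$

By (A1), $|\bar\zeta_i|\le C_\pi r|w_i|$, where $C_\pi$ depends on the record. Both $\sum\bar\zeta_i^2$ and $\sum E_{i-1}\bar\zeta_i^2$ are therefore $O_p(r)$. Since $E_{i-1}\bar\zeta_i=E_{i-1}\zeta_i$, we get $\sum(\bar\zeta_i-E_{i-1}\zeta_i)=o_p(1)$.

The variables $\eta_i=\zeta_i-\bar\zeta_i$ are martingale differences for $\mathcal H_i$, are bounded by $Cr$, and satisfy

$$\sum_pt_pZ_n(\theta_p)=\sum_i\eta_i+o_p(1),\qquad\sum_i\eta_i^2=\Sigma(D_n)+o_p(1).$$

*Characteristic functions.* For $L>1$ put

$$P_n=\prod_j\Big(1+\mathrm i\eta_j1\Big\{\sum_{l<j}\eta_l^2\le L\Big\}\Big).$$

Then $E(P_n\mid\mathcal G_n)=1$ and $|P_n|\le e^{(L+1)/2}$. On $\{\sum\eta_j^2\le L\}$,

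$$\exp\Big(\mathrm i\sum\eta_j\Big)=P_n\exp\Big(-\tfrac12\sum\eta_j^2+O(r)\Big).$$

Let $g(S,D)$ be bounded, uniformly continuous, and zero when $|\Sigma(D)|>L-1$. Then $\tilde g=ge^{-\Sigma/2}$ is also bounded and uniformly continuous. Bounded convergence gives

$$E\big[g(\Gamma_n)e^{\mathrm i\sum t_pZ_n(\theta_p)}\big]=E[\tilde g(\Gamma_n)P_n]+o(1).$$

For any $\mathcal G_n$-measurable $\Gamma_n^*$,

$$|E[\tilde g(\Gamma_n)(P_n-1)]|\le(1+e^{(L+1)/2})\,E|\tilde g(\Gamma_n)-\tilde g(\Gamma_n^*)|.$$

The constant does not depend on the record. By coarseness, the limit superior of the right side can be made arbitrarily small. Consequently

$$E\big[g(\Gamma_n)e^{\mathrm i\sum t_pZ_n(\theta_p)}\big]\to E\big[g(S,D)e^{-\Sigma(D)/2}\big].$$

Tightness of $\Sigma(D_n)$ removes the restriction on the support of $g$ as $L\to\infty$. This identifies the joint limit. ∎

**Proof of Theorem 1.** Tightness of $(S_n,D_n)$ was shown above. Define $\hat s$ and $\check s$ by $\hat a=a_n(\hat s)$ and $\hat a-2/n=a_n(\check s)$.

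*Step 1: the width of the band.* For fixed $s$, Chebyshev's inequality gives

$$r[N(0,s)-h_n]=(nr)^{1/2}(2f_0s+o_p(1)),\tag{B5}$$

and $nr\to\infty$. Fix $0<\varepsilon\le1$. By (B2) and (B5), with probability tending to one,
$$\hat a\le a(\beta_0)+1/n\le a_n(\varepsilon)+1/n.$$

We claim that $\Pr(|\hat\theta_n|\le T_n)\to1$. This is immediate under Assumption 4(a).

Under 4(b), choose $\eta$ small. Outside an event of arbitrarily small probability, every $\beta$ with $|\theta|>T_n$ has $|X_i(\beta-\beta_0)|>r^{-1/2}$ for at least $(1/2+\eta)n$ indices. Only $o_p(n)$ observations have been replaced or have $|u_i|>r^{-1/2}-a_0-2$. Hence $N_n(\beta,a_0+1)<h_n$ for all these $\beta$ at once. They have $a(\beta)\ge a_0+1$, which proves the claim.

Now Lemma B2, (B2) and (B5) give $N_n(\hat\beta,a_n(-\varepsilon))<h_n$ with probability tending to one. Thus $\hat s\to_p0$ and $\check s\to_p0$.

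*Step 2: the rate.* The function $N_n$ is right-continuous in $a$. By the definition of $\hat\beta$,

$$N_n(\hat\beta,\hat a)\ge h_n>N_n(\beta,\hat a-2/n)\quad\text{for all }\beta\in B_n.$$

By (A1) and Lemma B1,

$$r[N(0,\hat s)-N(0,\check s)]\le|M(0,\hat s)-M(0,\check s)|+Cr=o_p(1).$$

With (B2), these relations give

$$U(\hat\theta_n,\hat s)\ge\sup_{\theta\in\Theta_n}U(\theta,\check s)-o_p(1).\tag{B6}$$

Taking $\theta=0$ and applying Lemma B2 proves $\hat\theta_n=O_p(1)$.

*Step 3: the limit.* By Lemma A(iv) and (B1), $Q(\theta,s)=\gamma\theta'S_n\theta+o_p(1)$, uniformly for bounded $\theta$ and $|s|\le1$. By Lemma B1, both $U(\theta,\hat s)$ and $U(\theta,\check s)$ equal

$$Z_n(\theta)-\gamma\theta'S_n\theta+o_p(1),$$

locally uniformly in $\theta$. Take any joint subsequential limit of $(\Gamma_n,Z_n,\hat\theta_n)$. By Lemma B3 and (B6), its last coordinate maximizes the field in (2). That maximizer is unique by Lemma C1. ∎

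**Proof of Theorem 2.** Put $\kappa_n=b/r\in(0,1]$, so that $\tau_n=\sigma^{-1}\kappa_n^{1/2}S_n^{1/2}\hat\theta_n$. Lemma A(i) gives

$$R_\psi\theta'S_n\theta-\kappa_nD_n(\theta)=\sum_i(\bar z_i'\theta)^2\big[R_\psi-\phi(\kappa_n^{1/2}b^{-3/2}\bar z_i'\theta)\big]\ge0.\tag{B7}$$

(a) Under (L), $\operatorname{tr}S_n\le\varepsilon nb^3+o_p(1)$ for every $\varepsilon>0$. Assumption 3(a) then forces $nb^3\to\infty$, so eventually $\kappa_n=1$.

By (L) and the continuity of $\phi$, (B7) is $o_p(1)$. By tightness this holds locally uniformly in $\theta$. Hence $(S_n,D_n)$ is coarse, and each limit has $D(\theta)=R_\psi\theta'S\theta$.

We may thus write $G(\theta)=R_\psi^{1/2}\theta'S^{1/2}\xi$, with $\xi\sim N(0,I_k)$ independent of $S$. The maximizer in (2) is $\sigma S^{-1/2}\xi$, which proves (a).

(b) Choose $\varepsilon>0$ and a subsequence on which the sum in (L) exceeds some positive constant with probability bounded away from zero. Pass to a further subsequence with $\kappa_n\to\kappa$ and $(S_n,D_n)\Rightarrow(S,D)$. By Theorem 1,

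$$\tau_n\Rightarrow\tau=\sigma^{-1}\kappa^{1/2}S^{1/2}\theta^*.$$

If $\kappa=0$, then $\tau=0$ and we are done.

Let $\kappa>0$, and sum (B7) over the $k$ coordinate vectors. If $|\bar z_i|^2>\varepsilon b^3$, some coordinate of $\bar z_i$ has square at least $|\bar z_i|^2/k>\varepsilon b^3/k$. By Lemma A(i), the total is therefore at least a positive constant times the sum in (L). In the limit, $\kappa D(\theta)\le R_\psi\theta'S\theta$ for all $\theta$. With positive probability this is strict for some $\theta$.

In (2), substitute $\theta=\sigma\kappa^{-1/2}S^{-1/2}x$ and divide by $2\gamma\sigma^2/\kappa$. Given $(S,D)$, the vector $\tau$ then maximizes $\tilde G(x)-|x|^2/2$, where $\tilde G$ has variogram

$$\tilde D(x)=\frac{\kappa^2}{R_\psi\sigma^2}D(\sigma\kappa^{-1/2}S^{-1/2}x)\le|x|^2.$$

With positive probability $\tilde D\not\equiv|\cdot|^2$. Theorem C, applied conditionally, gives $E|\tau|^2<k$. ∎

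**Proof of Theorem 3.** Second moments are uniformly integrable on compact subsets of $\mathcal P_2$. Tightness therefore gives

$$\sum|z_i|^21\{n|z_i|^2>L_n\}\to_p0\quad\text{whenever }L_n\to\infty.$$

Taking $L_n=nr/\ell_n\ge n^{1/6}$ gives Assumption 3(b) and $\sum|z_i-\bar z_i|^2\to_p0$. Hence $S_n=\int xx'd\mu_n+o_p(1)$ is coarse and satisfies Assumption 3(a). If $nb^3\to\infty$, taking $L_n=\varepsilon nb^3$ gives (L), and Theorem 2(a) applies.

Now suppose $n^{1/3}b\to c<\infty$, and put $\lambda=\max(1,c)$. We have $v_{sb}(st)=sv_b(t)$ for $s>0$, and $|v_b(t)-v_{b'}(t')|\le|t-t'|+2|b-b'|$. It follows that

$$D_n(\theta)=\lambda^2\int v_c(\lambda^{-1/2}x'\theta)\,\mu_n(dx)+o_p(1),$$

locally uniformly in $\theta$. Thus $(S_n,D_n)$ is, up to $o_p(1)$, a continuous function of $\mu_n$, and so it is coarse. Part (b) follows from Theorem 1 on replacing $\theta$ by $\lambda^{1/2}\theta$ and dividing the criterion by $\lambda$.

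If $nb^3\not\to\infty$, then $n^{1/3}b$ converges along a subsequence. Along it $(S_n,D_n)$ is coarse and (L) fails, so Theorem 2(b) completes the proof of (a). ∎

**Proof of Theorem 4.** In case (i), the ergodic theorem gives almost sure convergence of $\mu_n$ in $\mathcal P_2$ to the law of $X_1'$.

In case (ii), fix $\delta>0$. Let $\pi_j$ be a fixed finite-valued function of $e_j$ with mean zero and $E|e_j-\pi_j|^2\le\delta$. Put $x_i=\sqrt nz_i$ and $x_i^*=m_{ni}+\sum_{j<i}C_{nij}\pi_j$.

The $x_i^*$ are $\mathcal G_n$-measurable, and $|m_{ni}|^2+\sum_j\|C_{nij}\|^2$ is uniformly bounded. Independence gives

$$E|x_i-x_i^*|^2\le C\delta,\qquad E|x_i^*|^4\le C_\delta.$$

The squared Wasserstein distance between the two empirical laws is at most $n^{-1}\sum|x_i-x_i^*|^2$. This proves coarseness. Also

$$|x_i|^21\{|x_i|>2L\}\le4|x_i^*|^4/L^2+4|x_i-x_i^*|^2.$$

So $\sup_nE\int_{|x|>2L}|x|^2d\mu_n\to0$ as $L\to\infty$, which gives tightness in $\mathcal P_2$.

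In case (iii), Lévy's inequality gives $\max|X_i|/c_n=O_p(1)$, and hence tightness. Take $\pi_i=u_i1\{|u_i|>a_0+1\}$. The variables $u_i-\pi_i$ are bounded and centred. Replacing $u_i$ by $\pi_i$ moves $\mu_n$ by $O_p(\sqrt n/c_n)=o_p(1)$, which gives coarseness.

For the last assertion, let $p(\delta,\mu)=\sup_{|e|=1}\mu\{x:|x'e|\le\delta\}$. By compactness of the sphere, the supremum is attained and $p$ is jointly upper semicontinuous. For any $\eta_n\to0$, the portmanteau theorem along convergent subsequences gives

$$\Pr\big(p(n^{-1/2},\mu_n)\ge\tfrac12-\eta_n\big)\to0.$$

This is Assumption 4(b) with $T_n=n$. ∎

**Proof of the Corollary.** (a) Take $V_n=n$ in Theorem 4(ii). By Donsker's theorem, $\mu_n$ converges in distribution to the occupation measure of $\varsigma\mathbb B$, which has no atom at zero. Theorem 3(b) applies with $S=\varsigma^2\int\mathbb B^2$ and $D(\theta)=\varsigma|\theta|\int|\mathbb B|$. Brownian scaling gives the formula.

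(b) Take $V_n=\operatorname{diag}(\sqrt n,s_n)$ with $s_n^2=\sum Ex_{i-1}^2$. The sequence $Ex_i^2$ is concave and nondecreasing, so $nEx_{i-1}^2\le2s_n^2$. Thus Theorem 4(ii) applies. Also $cn\le s_n^2\le Cn^2$, so Assumption 4 holds through part (a) with $T_n=n^2$.

We must bound $\det\sum z_iz_i'=s_n^{-2}\sum(x_{i-1}-\bar x)^2$ away from zero in probability. It suffices to consider subsequences on which $n(1-\rho_n)$ has a limit in $[0,\infty]$.

If the limit is finite, $n^{-1/2}x_{\lfloor nt\rfloor}$ converges to an Ornstein–Uhlenbeck process $J$, by Donsker's theorem and summation by parts (Phillips, 1987). The determinant converges to a positive multiple of $\int(J-\int J)^2>0$.

If the limit is infinite, then $s_n^2\sim nEe_1^2/(1-\rho_n^2)$ and $\max_iEx_i^2=o(n)$. As in Giraitis and Phillips (2006),

$$(1-\rho_n^2)\sum x_{i-1}^2=\sum e_i^2+2\rho_n\sum x_{i-1}e_i-x_n^2=nEe_1^2+o_p(n).$$

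Moreover $nE\bar x^2\le C(1-\rho_n)^{-2}=o(s_n^2)$. The determinant thus tends to one.

By Theorem 3 and Theorem 2(a), $\tau_n\Rightarrow N(0,I_2)$, asymptotically independently of $S_n$. With $\sigma$ known, the Wald statistic is $|\tau_n|^2+o_p(1)$. The $t$-ratio is, up to $o_p(1)$, the projection of $\tau_n$ on a unit vector that depends continuously on $S_n$.

It remains to show that $\hat\sigma^2\to_p\sigma^2$. Both $|\hat a-a_n|$ and $n^{-1}\sum|X_i(\hat\beta-\beta_0)|$ are $O_p((nr)^{-1/2})$. Replacing $\hat a$ by $a_n$ and the residuals by the errors therefore changes $\hat f(\hat a)$ and $\hat f'(\hat a)$ by $O_p(n^{3/10-1/3})$. The resulting i.i.d. averages have means tending to $f_0$ and $-\gamma$, and variances $O(n^{-7/10})$. ∎

## Appendix C. The maximizer of a Gaussian field minus a paraboloid

**Lemma C1.** *Let $G$ have a variogram $D$ with $D(x)\le C(|x|+|x|^2)$. Then $G$ has a continuous version, and $\sup_x(|G(x)|-\delta|x|^2)$ is integrable for every $\delta>0$. For positive definite $S$, the field $G(x)-x'Sx$ almost surely has exactly one maximizer.*

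*Proof.* Dudley's entropy bound gives continuity, and Gaussian tails for the oscillation on a unit cube. The law of that oscillation is the same for all translates of the cube. At a lattice point $j$, the standard deviation of $G(j)$ is at most $C(1+|j|)$. A union bound gives integrability, and hence existence of a maximizer.

The function $y\mapsto\max_x\{G(x)-x'Sx+2y'Sx\}$ is finite and convex, and each maximizer $x$ yields the subgradient $2Sx$. The maximizer is therefore unique for almost every $y$. By Fubini's theorem, it is almost surely unique for some fixed $y$. Completing the square transfers this to $y=0$, because $G(y+\cdot)-G(y)$ has the law of $G$. ∎

The next result is an analogue of the loss of energy at shocks in the inviscid Burgers equation, whose solution is given by a maximization of the same form.

**Theorem C.** *Let $G$ be a continuous Gaussian field on $\mathbb R^k$ with variogram $D(x)\le|x|^2$, and let $\tau=\arg\max_x\{G(x)-|x|^2/2\}$. Then $E|\tau|^2\le k$, with equality if and only if $D(x)=|x|^2$ for all $x$.*

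*Proof.* For a variogram as in Lemma C1, put

$$\mathcal E(D)=E\max_x\{G(x)-|x|^2/2\}.$$

We use the Sudakov–Fernique inequality with equal means (Vitale, 2000; Chatterjee, 2005, Theorem 1.2). It states that if Gaussian vectors $Y,\tilde Y$ have the same mean and $E(Y_p-Y_q)^2\le E(\tilde Y_p-\tilde Y_q)^2$ for all $p,q$, then $E\max Y_p\le E\max\tilde Y_p$. Passing to a countable dense set shows that $\mathcal E$ is monotone in $D$.

For a positive semidefinite matrix $A$, write $D_A(x)=D(x)+x'Ax$. Then

$$\mathcal E(D_A)=\mathcal E(D)+\tfrac12\operatorname{tr}A.\tag{C1}$$

To see this, take $\xi\sim N(0,A)$ independent of $G$ and write

$$G(x)+\xi'x-\tfrac12|x|^2=\big[G(x)-G(\xi)-\tfrac12|x-\xi|^2\big]+G(\xi)+\tfrac12|\xi|^2.$$

Maximize over $x$ and take expectations given $\xi$. Monotonicity and (C1) give $\mathcal E(D)\le k/2$ for the variogram in the theorem.

*Step 1: the deficit $\Delta(x)=|x|^2-D(x)$ is convex.* A continuous variogram has the Lévy–Khintchine representation

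$$D(x)=x'A_0x+\int2(1-\cos\omega'x)\,\Lambda(d\omega),$$

where $A_0$ is positive semidefinite and $\Lambda$ is a measure on $\mathbb R^k\setminus\{0\}$ that integrates $\min(1,|\omega|^2)$ (Berg and Forst, 1975, §18).

Fatou's lemma, applied to $D(tx)/t^2$ as $t\to0$, shows that $A_1=I_k-A_0-\int\omega\omega'\Lambda(d\omega)$ is well defined and positive semidefinite. Hence

$$\Delta(x)=x'A_1x+\int\chi(\omega'x)\,\Lambda(d\omega),\qquad\chi(t)=t^2-2+2\cos t.\tag{C2}$$

The function $\chi$ is convex and $0\le\chi(t)\le t^2$. So $\Delta$ is convex.

*Step 2: a bound on $E|\tau|^2$.* For $\lambda\ge1$, convexity and $\Delta(0)=0$ give $\Delta(\lambda x)\ge\lambda\Delta(x)$. Equivalently,

$$\lambda^{-1}D(\lambda x)\le D(x)+(\lambda-1)|x|^2.$$

The left side is the variogram of $\lambda^{-1/2}G(\lambda x)$. Evaluate this field minus $|x|^2/2$ at $x=\tau/\lambda$. Monotonicity and (C1) give

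$$\lambda^{-1/2}EG(\tau)-\tfrac12\lambda^{-2}E|\tau|^2\le\mathcal E(D)+\tfrac k2(\lambda-1).$$

The expectations are finite by Lemma C1, and equality holds at $\lambda=1$. Comparing right derivatives there gives $E|\tau|^2-\frac12EG(\tau)\le k/2$. Since $EG(\tau)=\mathcal E(D)+\frac12E|\tau|^2$, we obtain

$$3E|\tau|^2\le2k+2\mathcal E(D)\le3k.\tag{C3}$$

*Step 3: strictness.* Suppose $\Delta\not\equiv0$. We claim that for some vector $e\ne0$ and all small $\varepsilon>0$,
$$\Delta(x)\ge\varepsilon\chi(e'x)\quad\text{for all }x.$$
If $A_1\ne0$, take an eigenvector with a positive eigenvalue. Otherwise $\Lambda$ gives finite positive mass to a closed ball that excludes the origin. Apply Jensen's inequality on that ball in (C2), with $e$ the barycentre.

For such $\varepsilon$, with $\varepsilon|e|^2\le1$,

$$D(x)\le x'(I_k-\varepsilon ee')x+2\varepsilon(1-\cos e'x).$$

Let $p(\varepsilon)$ be the value of $\mathcal E$ at the variogram $2\varepsilon(1-\cos e'x)$. Monotonicity and (C1) give

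$$\mathcal E(D)\le\tfrac k2+p(\varepsilon)-\tfrac12\varepsilon|e|^2.\tag{C4}$$

They also give $p(\varepsilon)\le\varepsilon|e|^2/2$ for every $\varepsilon>0$. Explicitly,

$$p(\varepsilon)=\frac1{2\pi\varepsilon}\int_{\mathbb R^2}F(\xi)e^{-|\xi|^2/(2\varepsilon)}d\xi,$$

$$F(\xi)=\max_x\big\{\xi_1\sin e'x+\xi_2(\cos e'x-1)-\tfrac12|x|^2\big\}.$$

Since $0\le F(\xi)\le2|\xi|$, the function $p$ is real analytic on $(0,\infty)$ and is $O(\sqrt\varepsilon)$ at infinity. It therefore cannot equal $\varepsilon|e|^2/2$ throughout any interval. So $p(\varepsilon)<\varepsilon|e|^2/2$ for some $\varepsilon$ small enough that (C4) holds. Then $\mathcal E(D)<k/2$, and (C3) gives $E|\tau|^2<k$.

Conversely, if $\Delta\equiv0$, then $G(x)=\xi'x$ with $\xi\sim N(0,I_k)$, and $\tau=\xi$. ∎
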